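\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\mathrm{id}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
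\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\begin{document}

\title{\bf On the Monotone Riemannian Metrics of\\ Quantum Channels with an Input State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the families of Riemannian metrics on finite-dimensional quantum channels that depend on an input state and contract under superchannels. Input states and Choi operators are taken to have full rank, and no continuity is assumed. First, we show that the normalized metrics correspond bijectively to the joint distributions of a positive contraction and a projection that satisfy a symmetry condition, and we give a formula for each metric. This extends Petz's classification for quantum states, which involves the contraction alone. Second, we show that every Petz metric has a smallest and a largest extension to channels, and that the two coincide only for the right logarithmic derivative (RLD) metric. For the Bures metric, their suprema over the input state are the single-use and the asymptotic quantum Fisher information of the channel. Third, we show that the RLD metric is the only normalized monotone metric that is covariant under copying of inputs, as the weighted product of Fisher metrics is on stochastic matrices.
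\end{abstract}

\section{Introduction}

Natural gradient methods~\cite{Amari,Kakade} and Cram\'er--Rao bounds both start from a Riemannian metric on the objects that are to be learned. The usual way of justifying such a metric is to prescribe its behavior under the processing of data. For probability distributions, Chentsov~\cite{Chentsov} proved that this leaves only the multiples of the Fisher metric. For quantum states, Morozova and Chentsov~\cite{MC} asked for a list of all possibilities. Petz~\cite{Petz} gave the list, which is parametrized by operator monotone functions or, equivalently, by measures on an interval.

Often the unknown object is a channel, that is, a conditional distribution or its quantum counterpart. Following Campbell~\cite{Campbell} and Lebanon~\cite{Lebanon}, Mont\'ufar, Rauh and Ay~\cite{MRA} studied the characterization problem for stochastic matrices. They found that no Riemannian metric is invariant under all conditional embeddings. They also found a remedy. If the metric carries an input distribution that is transformed along with the matrix, then, assuming continuity in that distribution, the solution is unique up to scale: it is the weighted product of Fisher metrics used in policy optimization.

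For quantum channels, the problem was posed by Matsumoto~\cite{MatsumotoQ}. He had shown that his axioms admit no inner product even on classical channels~\cite{MatsumotoC}, and so he worked with general norms and identified the smallest and the largest one. Several particular versions of the Fisher information of a channel are used in quantum metrology~\cite{FI,Hayashi,DKG,ZJ,KW}. To our knowledge, there has been no counterpart of Petz's theorem that describes all the Riemannian possibilities. In this paper, we prove one. The point of departure is the remedy of~\cite{MRA}: we let the metric depend on an input state.

In the first part, we classify the monotone metrics on channels of full rank with input states of full rank. A Petz metric is specified by the distribution of one operator $T$ with $0\le T\le 1$. A metric on channels is specified by the joint distribution of $T$ and a projection $P$, which need not commute with~$T$. The projection records which part of the construction respects the constraint that channels preserve the trace.

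In the second part, we compare the metrics on channels that restrict to a given metric on states. There is always a smallest and a largest one. For the Bures metric, these recover the two standard precision bounds of channel estimation.

In the third part, we return to the covariance requirement of~\cite{MRA}. Among the normalized monotone metrics, it singles out the RLD metric. In this sense, the uniqueness of Chentsov's theorem, which is lost for quantum states, is regained for quantum channels.

The main difficulty is the completeness of the list. Petz's proof diagonalizes the state. Here, the relevant object is a bipartite state, and its eigenbasis cannot be reached by the admissible operations. We show instead that every monotone metric is contracted by a large class of linear maps, most of which are not physical operations. To do so, we simulate these maps on many copies of the channel, using fluctuation operators as in the quantum central limit theorem~\cite{GVV,GK}. The simulation is only approximate, and the metric is not assumed to be continuous in any sense that is uniform in the dimension. The gap is closed by a linear bound on the dual metric that involves only two copies at a time. Arveson's dilation theorem~\cite{Arveson} then produces $T$ and~$P$. This last step is related to Donoghue's description of Hilbert interpolation norms~\cite{Donoghue,Ameur} and to realization formulas for operator monotone functions of several variables~\cite{AMY}.

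Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:earlier} recalls the earlier results. Section~\ref{sec:main} contains the classification. Section~\ref{sec:ext} treats the extensions of a Petz metric, and Section~\ref{sec:cov} treats covariance. Section~\ref{sec:example} is a case study of the Bures metric, and Section~\ref{sec:concl} concludes. The proof of completeness and uniqueness occupies Appendices~\ref{app:dual}--\ref{app:proof}.

\section{Preliminaries}\label{sec:prelim}

A system is a finite-dimensional complex Hilbert space, and $XY$ denotes $X\otimes Y$. We write $\M_X$ for the operators on $X$ and $\Hc_X$ for the Hermitian ones, and we identify $a\in\M_X$ with $a\otimes 1\in\M_{XY}$. Matrix units are denoted by $e_{ij}$ and Pauli matrices by $\sigma_1,\sigma_2,\sigma_3$. Inner products are linear in the second argument, and $\M_{XY}$ carries the inner product $\ip ab=\tr a^*b$. For $\omega\in\Hc_{XY}$, we use three self-adjoint operators on $\M_{XY}$:
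\begin{equation}
L_\omega a=\omega a,\qquad R_\omega a=a\omega,\qquad Ea=\frac{\tr_Y a}{\dim Y}\otimes 1 .
\end{equation}
The operator $E$ is the orthogonal projection onto $\M_X$. A state is faithful if it is positive definite.

A channel $\Phi\colon A\to Y$ is a completely positive trace-preserving map $\M_A\to\M_Y$. Its adjoint is denoted by $\Phi^*$. Let $X$ be a copy of $A$. The Choi operator of $\Phi$ is $J=\sum_{ij}e_{ij}\otimes\Phi(e_{ij})\in\Hc_{XY}$, and we call $\Phi$ faithful if $J>0$. The faithful channels form the relative interior of the convex set of all channels $A\to Y$. A tangent vector $\dot\Phi$ has a Hermitian Choi operator $\dot J$ with $\tr_Y\dot J=0$.

By a \emph{metric} we mean a family of positive definite real quadratic forms $\dot\Phi\mapsto g^\rho_\Phi(\dot\Phi)$, one for each pair of systems $A,Y$, each faithful channel $\Phi\colon A\to Y$ and each faithful input state $\rho$ on~$A$. We make no assumption on how the form depends on $\rho$ and $\Phi$.

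Let $\psi_\rho=\sum_i(\rho^\top)^{1/2}|i\rangle\otimes|i\rangle\in XA$, which is a purification of $\rho$. Applying $\Phi$ and $\dot\Phi$ to it gives:
\begin{equation}\label{eq:omega}
\omega=(\rho^\top)^{1/2}J(\rho^\top)^{1/2},\qquad \delta=(\rho^\top)^{1/2}\dot J(\rho^\top)^{1/2}.
\end{equation}
The state $\omega$ is the counterpart of the joint distribution of input and output. The map $(\rho,\Phi)\mapsto\omega$ is a bijection onto the faithful states on $XY$. Hence, a metric can also be written as $g_\omega(\delta)$, where the tangent vectors are the $\delta\in\Hc_{XY}$ with $E\delta=0$. We will mostly use this form. It is convenient to allow any $\omega>0$ by setting $g_{c\omega}=g_\omega/c$ for $c>0$.

When $\dim A=1$, a channel is just a state on $Y$. We call a metric \emph{normalized} if $g_\omega(\delta)=1$ for $\dim A=1$, $Y=\C^2$, $\omega=1/2$ and $\delta=\sigma_3/2$. This is the value of the Fisher metric for a fair coin.

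\section{The Results of Petz, Matsumoto and Mont\'ufar--Rauh--Ay}\label{sec:earlier}

We call a measure on $[0,1]$ symmetric if it is invariant under $t\mapsto1-t$. Combined with the integral representation of operator monotone functions, the main result of~\cite{Petz} reads as follows.

\begin{theorem}[Petz's theorem]\label{thm:Petz}
The normalized Riemannian metrics on faithful states that contract under all channels are precisely
\begin{equation}\label{eq:Petz}
g_\omega(\delta)=\int_0^1\ip{\delta}{(tL_\omega+(1-t)R_\omega)^{-1}\delta}\,d\mu(t),
\end{equation}
where $\mu$ is a uniquely determined symmetric probability measure on $[0,1]$.
\end{theorem}

The point mass at $1/2$ gives the Bures metric, normalized as the quantum Fisher information. The measure concentrated on $\{0,1\}$ gives the RLD metric $\tr\delta\omega^{-1}\delta$.

Matsumoto considers squared norms on channels that do not depend on an input. He requires that they decrease under pre- and post-processing, that they be unchanged by tensoring with an identity channel, and that they reduce to the Fisher metric on distributions. Already on $2\times2$ stochastic matrices, no such squared norm is a quadratic form~\cite[Theorem~4]{MatsumotoC}.

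A conditional embedding of stochastic matrices copies the rows and splits the entries of each row in fixed proportions. An input distribution $\rho'$ for the larger matrix induces an input distribution $\rho$ for the smaller one, by summing over the copies of each row.

\begin{theorem}[{\cite[Section~6]{MRA}}]\label{thm:MRA}
Let $g^\rho$ be Riemannian metrics on the positive stochastic matrices of all sizes, depending continuously on a positive input distribution $\rho$. Every conditional embedding pulls $g^{\rho'}$ back to $g^\rho$ if and only if, up to a common constant factor,
\begin{equation}\label{eq:weighted}
g^\rho_K(\dot K)=\sum_x\rho(x)\sum_y\frac{\dot K_{xy}^2}{K_{xy}}.
\end{equation}
\end{theorem}

The proof of our classification does not use these three results.

\section{Characterization of the Monotone Metrics on Channels}\label{sec:main}

\subsection{Superchannels and One-Way Maps}

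The physical transformations of channels are the superchannels~\cite{CDP}. A superchannel consists of a memory system $Z$ and two channels $\Lambda_1\colon A'\to AZ$ and $\Lambda_2\colon YZ\to Y'$. It acts on $\Phi$, and by the same linear formula on $\dot\Phi$. It also carries input states in the opposite direction:
\begin{equation}\label{eq:super}
\Phi'=\Lambda_2\circ(\Phi\otimes\id_Z)\circ\Lambda_1,\qquad \rho=\tr_Z\Lambda_1(\rho').
\end{equation}
Here, $\rho$ is the state that $\Phi$ receives when $\Phi'$ receives $\rho'$.

\begin{definition}
A metric is \emph{monotone} if $g^{\rho'}_{\Phi'}(\dot\Phi')\le g^\rho_\Phi(\dot\Phi)$ for every superchannel, whenever $\rho,\rho',\Phi,\Phi'$ are faithful and related by Equation~\eqref{eq:super}.
\end{definition}

A channel $\Theta\colon XY\to X'Y'$ is a \emph{one-way map} if it has the form $(\id_{X'}\otimes\Lambda_2)\circ(\Lambda_0\otimes\id_Y)$, with channels $\Lambda_0\colon X\to X'Z$ and $\Lambda_2\colon YZ\to Y'$. Thus, the holder of $X$ may send a quantum message to the holder of~$Y$, but receives none. By~\cite{ESW}, a channel is a one-way map if and only if:
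\begin{equation}\label{eq:semicausal}
\Theta^*(\M_{X'})\subseteq\M_X .
\end{equation}
In particular, one-way maps send tangent vectors to tangent vectors and are closed under mixing.

\begin{lemma}
A metric is monotone if and only if $g_{\Theta\omega}(\Theta\delta)\le g_\omega(\delta)$ for all one-way maps $\Theta$, whenever $\omega$ and $\Theta\omega$ are faithful.
\end{lemma}
\begin{proof}
Consider the following equation between states on $X'AZ$:
\[
(\Lambda_0\otimes\id_A)(|\psi_\rho\rangle\langle\psi_\rho|)=(\id_{X'}\otimes\Lambda_1)(|\psi_{\rho'}\rangle\langle\psi_{\rho'}|).
\]
Every extension of a state arises from a purification by applying a channel to the purifying system. Therefore, given $\Lambda_1$ and $\rho'$, there is a solution $\Lambda_0$. Given $\Lambda_0$ and $\rho$, there is a solution $\Lambda_1$, where $\rho'^\top$ is the marginal of the left-hand side on~$X'$. Applying $\Phi$ or $\dot\Phi$, and then $\Lambda_2$, to both sides gives $\Theta\omega=\omega'$ and $\Theta\delta=\delta'$.
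\end{proof}

\subsection{Monotonicity Characterization}

\begin{definition}
A \emph{model} $(\K,T,P,v)$ consists of a complex Hilbert space $\K$ of any dimension, an operator $0\le T\le1$, an orthogonal projection $P$ and a unit vector $v=Pv$. Its \emph{distribution} $\varphi$ assigns to each word $w$ in two letters the number $\varphi(w)=\ip{v}{w(T,P)v}$. The \emph{conjugate model} is $(\overline\K,1-\overline T,\overline P,\overline v)$, and its distribution is denoted by $\overline\varphi$. A distribution is \emph{symmetric} if $\overline\varphi=\varphi$.
\end{definition}

Let $\mathfrak A$ be the universal unital $C^*$-algebra generated by a positive contraction $T$ and a projection~$P$. By the GNS construction, the distributions are exactly the states of $\mathfrak A$ with $\varphi(P)=1$. They form a weak-$*$ compact convex set, on which $\varphi\mapsto\overline\varphi$ is an affine involution.

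Given a model and $\omega>0$, define two operators on $\K\otimes\M_{XY}$:
\begin{equation}
\MM_\omega=T\otimes L_\omega+(1-T)\otimes R_\omega,\qquad \Pi=P\otimes1+(1-P)\otimes E.
\end{equation}
The first is bounded below by the least eigenvalue of $\omega$. The second is the projection onto $P\K\otimes\M_{XY}+\K\otimes\M_X$. For $\delta\in\M_{XY}$ with $E\delta=0$, let:
\begin{equation}\label{eq:main}
g^\varphi_\omega(\delta)=\ip{v\otimes\delta}{(\Pi\,\MM_\omega\Pi)^{-1}\,v\otimes\delta}
=\max_{\xi\in\ran\Pi}\big\{2\Real\ip{v\otimes\delta}{\xi}-\ip{\xi}{\MM_\omega\xi}\big\},
\end{equation}
where the inverse is taken on $\ran\Pi$. This is a Hermitian form, and its restriction to Hermitian $\delta$ is a metric.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{itemize}
\item For every model, Equation~\eqref{eq:main} defines a normalized monotone metric. It is real analytic in $(\rho,\Phi)$, and it depends on the model only through $\varphi$, in an affine and weak-$*$ continuous way.
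\item Conversely, every normalized monotone metric equals $g^\varphi$ for exactly one symmetric distribution~$\varphi$.
\item Moreover, a monotone metric is determined by its restriction to the measurement channels with two outcomes, of arbitrary input dimension.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of the first statement]
Positive definiteness and analyticity are clear from the first expression in Equation~\eqref{eq:main}. For $c>\|\omega\|$, the inverse is given on $\ran\Pi$ by the series $c^{-1}\sum_{k\ge0}(\Pi-\Pi\MM_\omega\Pi/c)^k$, which converges uniformly over all models. Hence, $g^\varphi_\omega(\delta)=\varphi(h)$ for an element $h\in\mathfrak A$ that depends only on $\omega$ and~$\delta$.

Let $\Theta$ be a one-way map. The Schwarz inequalities for $\Theta^*$ give $\Theta L_\omega\Theta^*\le L_{\Theta\omega}$ and $\Theta R_\omega\Theta^*\le R_{\Theta\omega}$. Let $\Pi'$ be the projection for $X'Y'$, let $\xi'\in\ran\Pi'$ and put $\xi=(1\otimes\Theta^*)\xi'$. Then, $\xi\in\ran\Pi$ by~\eqref{eq:semicausal}, and:
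\[
\ip{v\otimes\delta}{\xi}=\ip{v\otimes\Theta\delta}{\xi'},\qquad \ip{\xi}{\MM_\omega\xi}\le\ip{\xi'}{\MM_{\Theta\omega}\xi'}.
\]
Monotonicity now follows from the second expression in Equation~\eqref{eq:main}.

If $\delta$ commutes with $\omega$, then $\xi=v\otimes\omega^{-1}\delta$ lies in $\ran\Pi$ and solves $\MM_\omega\xi=v\otimes\delta$. Therefore:
\begin{equation}\label{eq:commuting}
g^\varphi_\omega(\delta)=\tr\delta\omega^{-1}\delta\qquad\text{if }\delta\omega=\omega\delta .
\end{equation}
In particular, the metric is normalized.
\end{proof}

The other two statements are proved in Appendix~\ref{app:proof}. The essential ingredient is Proposition~\ref{prop:key}. It says that the dual of a monotone metric is contracted by \emph{every} linear map that preserves $\M_X$ and contracts the forms of $L_\omega$ and $R_\omega$, whether or not the map is positive.

For diagonal $\omega$ and $\delta$, Equation~\eqref{eq:commuting} is the same as Equation~\eqref{eq:weighted}. Thus:

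\begin{corollary}
On stochastic matrices with a diagonal input state, every normalized monotone metric is the weighted product of Fisher metrics~\eqref{eq:weighted}.
\end{corollary}

We will use the following remark several times. A subspace of $\M_{XY}$ that is invariant under $L_\omega$, $R_\omega$ and $E$ reduces both $\MM_\omega$ and $\Pi$. Consequently, Equation~\eqref{eq:main} can be evaluated separately on such a subspace and on its orthogonal complement.

\section{The Extensions of a Petz Metric}\label{sec:ext}

Let $\mu_\varphi$ be the spectral measure of $PTP$ with respect to $v$. It is symmetric if $\varphi$ is symmetric. Define positive definite operators $\hat L_\omega$ and $\hat R_\omega$ on $\ker E$ by:
\begin{equation}
\ip{a}{\hat L_\omega a}=\min_{s\in\M_X}\ip{a+s}{L_\omega(a+s)},\qquad \ip{a}{\hat R_\omega a}=\min_{s\in\M_X}\ip{a+s}{R_\omega(a+s)}.
\end{equation}
For a symmetric probability measure $\mu$, let:
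\begin{align}
\gl^\mu_\omega(\delta)&=\int_0^1\ip{\delta}{(tL_\omega+(1-t)R_\omega)^{-1}\delta}\,d\mu(t),\\
\gu^\mu_\omega(\delta)&=\int_0^1\ip{\delta}{(t\hat L_\omega+(1-t)\hat R_\omega)^{-1}\delta}\,d\mu(t).
\end{align}

\begin{theorem}\label{thm:ext}
\mbox{}
\begin{itemize}
\item For symmetric $\varphi$, the restriction of $g^\varphi$ to states is the Petz metric~\eqref{eq:Petz} with measure~$\mu_\varphi$.
\item Among the monotone metrics that restrict to the Petz metric with measure $\mu$, the smallest is $\gl^\mu$ and the largest is $\gu^\mu$.
\item These two metrics coincide if and only if $\mu$ is concentrated on $\{0,1\}$. Hence, the RLD metric has exactly one monotone extension to channels, and every other Petz metric has infinitely many.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mu=\mu_\varphi$, and drop the subscript $\omega$. Restricting the maximum in Equation~\eqref{eq:main} to $P\K\otimes\M_{XY}$ gives $\gl^\mu(\delta)$, by the spectral theorem for $PTP$. Hence, $g^\varphi\ge\gl^\mu$. The restricted maximizer $\xi_0$ satisfies:
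\[
\Pi\,\MM\xi_0=v\otimes\delta+\big((1-P)T\otimes E(L-R)\big)\xi_0 .
\]
If $\dim X=1$, then $E(L-R)=0$, because commutators have trace zero. In this case, $\xi_0$ is the unrestricted maximizer, which proves the first statement.

For $\xi\in\ran\Pi$, the vector $\xi'=(1\otimes(1-E))\xi$ lies in $P\K\otimes\ker E$ and has the same inner product with $v\otimes\delta$ as~$\xi$. Since $L\ge(1-E)\hat L(1-E)$, and likewise for $R$, we have:
\begin{equation}\label{eq:short}
\ip{\xi}{\MM\xi}\ge\ip{\xi'}{(T\otimes\hat L+(1-T)\otimes\hat R)\xi'}.
\end{equation}
Hence, $g^\varphi\le\gu^\mu$. By Theorem~\ref{thm:main}, both bounds apply to every monotone extension.

The lower bound is attained by the model with $\K=L^2(\mu)$, $T(t)=t$, $P=1$ and $v=1$. For the upper bound, take $\K=L^2(\mu;\C^2)$ and:
\[
T(t)=\begin{pmatrix}t&\sqrt{t(1-t)}\\ \sqrt{t(1-t)}&1-t\end{pmatrix},\qquad P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix}.
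\]
Here, $T$ is a projection. For fixed $\xi'$, the components of $\xi-\xi'$ in $T\K\otimes\M_X$ and in $(1-T)\K\otimes\M_X$ can therefore be optimized separately, and this gives equality in~\eqref{eq:short}. Thus, this model defines $\gu^\mu$.

Both models have symmetric distributions, as one sees from the substitution $t\mapsto1-t$, followed in the second case by conjugation with $\sigma_3$. Their values of $\ip{v}{T^2v}$ are $\int t^2d\mu$ and $\int t\,d\mu$. By the uniqueness in Theorem~\ref{thm:main}, the two metrics differ unless $\mu$ is concentrated on $\{0,1\}$. In that case, $T$ commutes with $P$ in the second model, and the two distributions agree. Finally, convex combinations of extensions are extensions.
\end{proof}

\section{Covariant Metrics for Quantum Channels}\label{sec:cov}

Theorem~\ref{thm:MRA} asks for equality under embeddings that copy rows. The quantum version of such an embedding adds an input register that the channel ignores. For faithful states $\rho_1,\dots,\rho_k$ and a positive probability vector $p$, put:
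\begin{equation}\label{eq:copy}
\Phi'=\Phi\circ\tr_{\C^k},\qquad \rho'=\sum_ip_i\,\rho_i\otimes e_{ii},\qquad \rho=\sum_ip_i\rho_i .
\end{equation}
This is a special case of Equation~\eqref{eq:super}. We call a metric \emph{covariant} if $g^{\rho'}_{\Phi'}(\dot\Phi')=g^\rho_\Phi(\dot\Phi)$ holds in all these cases.

\begin{theorem}\label{thm:cov}
For a normalized monotone metric, the following are equivalent:
\begin{itemize}
\item The metric is covariant.
\item The function $\rho\mapsto g^\rho_\Phi(\dot\Phi)$ is affine for all $\Phi$ and $\dot\Phi$.
\item The metric is the RLD metric, $g^\rho_\Phi(\dot\Phi)=\tr\big[\rho^\top\tr_Y(\dot JJ^{-1}\dot J)\big]$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $g=g^\varphi$ with symmetric $\varphi$. In the situation of Equation~\eqref{eq:copy}, both $\omega'$ and $\delta'$ are block diagonal. Each block reduces Equation~\eqref{eq:main}, and so $g^{\rho'}_{\Phi'}(\dot\Phi')=\sum_ip_i\,g^{\rho_i}_\Phi(\dot\Phi)$. Hence, the first two properties are equivalent. By Equation~\eqref{eq:omega}, the formula in the third property equals $\tr\delta\omega^{-1}\delta$, and it is affine in~$\rho$.

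Conversely, suppose that $g$ is affine in $\rho$. Take $A=Y=\C^2$, $J=1/2$, $\dot J=\sigma_1\otimes\sigma_3/2$ and $\rho=\mathrm{diag}(p,1-p)$. The subspace $\M_X\otimes\sigma_3$ contains $\delta$, is invariant under $L_\omega$ and $R_\omega$, and lies in $\ker E$. Evaluating Equation~\eqref{eq:main} on it gives:
\[
g^\rho_\Phi(\dot\Phi)=\int_0^1\frac{2p(1-p)}{tp+(1-t)(1-p)}\,d\mu_\varphi(t).
\]
This function is affine in $p$, invariant under $p\mapsto1-p$ and equal to one at $p=1/2$. Hence, it is identically one. The integrand is at most two, and so the limit $p\to0$ gives $2\mu_\varphi(\{1\})=1$. Thus, $\mu_\varphi$ is concentrated on $\{0,1\}$, and Theorem~\ref{thm:ext} applies.
\end{proof}

The supremum of this metric over $\rho$ is the RLD Fisher information of the channel studied in~\cite{Hayashi,KW}.

\section{The Example of the Bures Metric}\label{sec:example}

In this section, $\mu$ is the point mass at $1/2$, and we write $\gl$ and $\gu$ for the extreme extensions.

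\subsection{Single-Use and Asymptotic Fisher Information}

Let $V\colon A\to YC$ be a minimal Stinespring isometry of a faithful channel $\Phi$. Call $\dot V\colon A\to YC$ a \emph{lift} of $\dot\Phi$ if $\dot\Phi(\tau)=\tr_C(\dot V\tau V^*+V\tau\dot V^*)$ for all~$\tau$.

\begin{proposition}
With the minima taken over all lifts of $\dot\Phi$:
\begin{equation}\label{eq:lifts}
\gl^\rho_\Phi(\dot\Phi)=4\min_{\dot V}\tr\rho\dot V^*\dot V,\qquad \gu^\rho_\Phi(\dot\Phi)=4\min_{\dot V:\,V^*\dot V=0}\tr\rho\dot V^*\dot V .
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi=(1\otimes V)\psi_\rho$ and $\chi=(1\otimes\dot V)\psi_\rho$. The map $\dot V\mapsto\chi$ is a bijection onto $XYC$, and $\|\chi\|^2=\tr\rho\dot V^*\dot V$. The operator $\dot V$ is a lift exactly when $2\Real\ip{\chi}{a\psi}=\tr\delta a$ for all $a\in\Hc_{XY}$. Furthermore, $V^*\dot V=0$ exactly when $\chi\perp\M_X\psi$.

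Let $Q$ be the projection onto $(\M_X\psi)^\perp$. The operator $\hat L_\omega+\hat R_\omega$ commutes with $a\mapsto a^*$, and for Hermitian $a\in\ker E$, the forms of $\hat L_\omega$ and $\hat R_\omega$ both equal $\|Qa\psi\|^2$. Hence:
\[
\gu_\omega(\delta)=\max_{a\in\Hc_{XY}}\big\{2\tr\delta a-\|Qa\psi\|^2\big\}.
\]
This is the squared norm of the real linear functional $Qa\psi\mapsto\tr\delta a$. The lifts with $V^*\dot V=0$ correspond to the extensions $\Real\ip{2\chi}{\cdot}$ of this functional to $\ran Q$. The least norm of an extension is the norm of the functional, which proves the second formula. Replacing $Q$ by the identity proves the first.
\end{proof}

The right-hand sides of Equation~\eqref{eq:lifts} are known from channel estimation~\cite{FI,DKG}. Let $\mathfrak F_n$ be the largest quantum Fisher information that can be obtained from $n$ parallel uses of the channel, with arbitrary entangled inputs and ancillas. The maximum of the first expression over all input states is $\mathfrak F_1$~\cite{FI}. Zhou and Jiang~\cite[Theorem~2 and Equation~(47)]{ZJ} showed that the maximum of the second is $\lim_n\mathfrak F_n/n$, provided that a lift with $V^*\dot V=0$ exists. For a faithful channel, the proof above provides such a lift. Both expressions are concave in $\rho$, so the maxima equal the suprema over faithful states. With Theorem~\ref{thm:ext}, we obtain:

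\begin{corollary}
If a monotone metric $g$ restricts to the Bures metric on states, then for every faithful channel:
\[
\mathfrak F_1=\sup_\rho\gl^\rho_\Phi(\dot\Phi)\;\le\;\sup_\rho g^\rho_\Phi(\dot\Phi)\;\le\;\sup_\rho\gu^\rho_\Phi(\dot\Phi)=\lim_{n\to\infty}\frac{\mathfrak F_n}{n}.
\]
\end{corollary}

\subsection{A Noisy Spin Measurement}

Consider the qubit measurement with effects $\frac12(1\pm s(\sigma_3\cos\theta+\sigma_1\sin\theta))$, where $0<s<1$ is fixed and $\theta$ is the parameter. At $\theta=0$ and $\rho=1/2$, we have $\omega=(1+s\,\sigma_3\otimes\sigma_3)/4$ and $\delta=s\,\sigma_1\otimes\sigma_3/4$. Put $D=2T-1$. On the span of $e_{01}\otimes\sigma_3$ and $e_{01}\otimes1$, the operator $\MM_\omega$ is $(1+sD\otimes f)/4$, where $f$ exchanges the two vectors. For $e_{10}$, the sign of $s$ is reversed. Taking a Schur complement gives:
\begin{equation}
g^\varphi_\omega(\delta)=s^2\,\ip{v}{(P(1-s^2D^2)P)^{-1}v},
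\end{equation}
with the inverse taken on $P\K$.

For $0\le\lambda\le1$, the model with $\K=\C^2$, $D=\lambda\sigma_1$ and $P=e_{00}$ extends the Bures metric. It gives the value $s^2/(1-\lambda^2s^2)$, which ranges from $\gl=s^2$ to $\gu=s^2/(1-s^2)$. Thus, two monotone metrics that agree on all states can differ by an arbitrarily large factor on a qubit measurement.

\section{Conclusions}\label{sec:concl}

Once the input state is made part of the data, Riemannian geometry is compatible with the processing of channels, and Theorem~\ref{thm:main} lists all the ways in which it is compatible. On stochastic matrices, the list collapses to the weighted product of Fisher metrics. On quantum channels, two choices have to be made. One chooses a Petz metric, and then one of its extensions.

Theorems~\ref{thm:ext} and~\ref{thm:cov} indicate how to choose. For the Bures metric, the smallest extension describes estimation from a single use, and the largest describes estimation from many uses with entangled inputs. If the metric should behave like an average over inputs, as it does in the classical case, then only the RLD metric remains.

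We have not treated channels or input states of deficient rank, where a metric may become infinite. It would also be interesting to find the corresponding classification for processes with several rounds of inputs and outputs.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A\arabic{equation}}
\renewcommand\theHequation{A\arabic{equation}}
\renewcommand\thesubsection{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{The Dual Form of a Monotone Metric}\label{app:dual}

Throughout the appendix, $g$ is a monotone metric. For $\omega>0$ and $a\in\Hc_{XY}$, let:
\begin{equation}
q_\omega(a)=\max_\delta\{2\tr\delta a-g_\omega(\delta)\},
\end{equation}
where $\delta$ ranges over the tangent vectors. This is a positive semidefinite quadratic form with null space $\Hc_X$, and $q_{c\omega}=c\,q_\omega$. We write $q_\omega(a,b)$ for the associated bilinear form. The metric is recovered as $g_\omega(\delta)=\max_a\{2\tr\delta a-q_\omega(a)\}$. For a one-way map $\Theta$ with $\Theta\omega>0$, monotonicity gives:
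\begin{equation}\label{eq:dualmono}
q_\omega(\Theta^*a)\le q_{\Theta\omega}(a).
\end{equation}
We use two consequences of this inequality.
\begin{itemize}
\item[(P1)] If one-way maps transform $(\omega,a)$ and $(\omega',a')$ into each other, then $q_\omega(a)=q_{\omega'}(a')$. In particular, $q$ is invariant under unitaries on $X$.
\item[(P2)] If $\Theta\omega=\omega$ and $\Theta$ is idempotent, then the range and the kernel of $\Theta^*$ are $q_\omega$-orthogonal. Indeed, $q_\omega(a)\le q_\omega(a+tb)$ for $a$ in the range, $b$ in the kernel and all real~$t$.
\end{itemize}
The same statements hold for $g$, with $\Theta$ in place of $\Theta^*$. In tensor products, the systems $X$ are grouped together, and so are the systems~$Y$. Direct sums are taken in $X$, with a common~$Y$.

\begin{lemma}\label{lem:sums}
\mbox{}
\begin{enumerate}
\item For faithful states, $q_{\omega\otimes\omega'}(a\otimes1+1\otimes a')=q_\omega(a)+q_{\omega'}(a')$, and also $g_{\omega\otimes\omega'}(\delta\otimes\omega'+\omega\otimes\delta')=g_\omega(\delta)+g_{\omega'}(\delta')$.
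\item For $\omega_1,\omega_2>0$, we have $q_{\omega_1\oplus\omega_2}(a_1\oplus a_2)=q_{\omega_1}(a_1)+q_{\omega_2}(a_2)$.
\item The function $\omega\mapsto q_\omega(a)$ is concave, and hence continuous, on $\{\omega>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Discarding a factor and appending a fixed state are one-way maps. Apply (P1) to each factor, and apply (P2) to the map that discards the second factor and appends~$\omega'$.

(2) We may assume that $\omega_1\oplus\omega_2$ has trace one. Let $p_1,p_2$ be the projections onto the two summands of $X$. For a faithful state $\eta$ on any system $X_2'Y$, the channel $\tau\mapsto p_1\tau p_1\oplus(\tr p_2\tau)\eta$ satisfies~\eqref{eq:semicausal}. Taking $\eta=\omega_2/\tr\omega_2$ in (P2), and using that $0\oplus1$ is a null vector, shows that $a_1\oplus0$ and $0\oplus a_2$ are orthogonal.

Now fix a faithful state $\omega$ and an operator $a$. By (P1), the number $f(s)=q_{s\omega\oplus(1-s)\eta}(a\oplus0)$, $0<s<1$, does not depend on $\eta$. A summand can be split into two copies by tossing a coin, and the copies can be merged again. By (P1) and the orthogonality just shown,
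\[
f(s+s')=q_{s\omega\oplus s'\omega\oplus(1-s-s')\eta}(a\oplus a\oplus0)=f(s)+f(s')\qquad\text{for }s+s'<1 .
\]
In the same way, $f(s)+f(1-s)=q_\omega(a)$. Since $f\ge0$, it follows that $f(s)=s\,q_\omega(a)$. This proves the claim.

(3) Merging two summands maps $\omega_1\oplus\omega_2$ to $\omega_1+\omega_2$. By (2) and~\eqref{eq:dualmono}, we get $q_{\omega_1}(a)+q_{\omega_2}(a)\le q_{\omega_1+\omega_2}(a)$. Together with homogeneity, this is concavity.
\end{proof}

To deal with non-Hermitian operators, we enlarge $X$ to $\C^{1+m}\otimes X$, with basis vectors numbered $0,\dots,m$. For $\mathbf a=(a_1,\dots,a_m)\in\M_{XY}^m$, put:
\begin{equation}
x(\mathbf a)=\sum_{k=1}^m(e_{k0}\otimes a_k+e_{0k}\otimes a_k^*).
\end{equation}
In the case $m=1$, define $Q_{\omega_0,\omega_1}(a)=q_{\omega_0\oplus\omega_1}(x(a))$.

\begin{lemma}\label{lem:corner}
\mbox{}
\begin{enumerate}
\item $Q_{\omega_0,\omega_1}$ is a Hermitian form on $\M_{XY}$ with null space $\M_X$, and:
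\[
q_{\omega_0\oplus\dots\oplus\omega_m}(x(\mathbf a))=\sum_kQ_{\omega_0,\omega_k}(a_k).
\]
\item For Hermitian $a$ and $b$, we have $Q_{\omega,\omega}(a+ib)=2q_\omega(a)+2q_\omega(b)$.
\item The function $\omega\mapsto q_\omega(a)$ is differentiable on $\{\omega>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Diagonal unitaries on $\C^{1+m}$ fix $\omega_0\oplus\dots\oplus\omega_m$ and multiply the $a_k$ by arbitrary phases. Hence, the form is Hermitian, and the terms with different $k$ are orthogonal. Lemma~\ref{lem:sums}(2) removes all summands other than $\omega_0$ and $\omega_k$ from the $k$-th term.

(2) We have $x(a+ib)=\sigma_1\otimes a+\sigma_2\otimes b$. Conjugation by $\sigma_1$ shows that the two terms are orthogonal. Unitaries on $\C^2$ fix $\omega\oplus\omega$ and turn these terms into $a\oplus(-a)$ and $b\oplus(-b)$.

(3) Fix $a\in\M_{XY}$ and $\eta\in\Hc_{XY}$. Let $f(t)=Q_{\omega_0,\omega_1+t\eta}(a)$ on the open interval where $\omega_1+t\eta>0$. For a Hermitian $m\times m$ matrix $H$ with spectrum in this interval, put $\omega(H)=\omega_0\oplus(1\otimes\omega_1+H\otimes\eta)$. For $u\in\C^m$, we have:
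\[
q_{\omega(H)}\big(x(u_1a,\dots,u_ma)\big)=\ip{u}{f(H)u}.
\]
This follows from (1) for diagonal $H$ and from unitary invariance in general. The left-hand side is concave in~$H$. Thus, $f$ is operator concave, and therefore differentiable~\cite{Kraus,BS}. The same holds for variations of $\omega_0$, because $Q_{\omega_0,\omega_1}(a)=Q_{\omega_1,\omega_0}(a^*)$. A concave function that has all its partial derivatives is differentiable~\cite[Theorem~25.2]{Rock}. Hence, $(\omega_0,\omega_1)\mapsto Q_{\omega_0,\omega_1}(a)$ is differentiable, and (2) gives the claim.
\end{proof}

Fix a faithful state $\omega$, and call an operator $a$ centered if $\tr\omega a=0$. On $n$ copies of the system, let $a^{(i)}$ denote $a$ acting on the $i$-th copy, and let $F(a)=n^{-1/2}\sum_ia^{(i)}$. The next lemma takes the place of a continuity assumption.

\begin{lemma}\label{lem:majorant}
Let $x\in\Hc_{XY}$ be centered. There are finitely many centered Hermitian operators $b_k,c_k$ and an operator $\gamma\in\M_{XY}$ with $\sum_k\tr\omega b_kc_k+\tr\omega\gamma=q_\omega(x)$, such that for all $n\ge2$ and all faithful states $\tau$ on $(XY)^{\otimes n}$:
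\begin{equation}\label{eq:majorant}
q_\tau(F(x))\le\tr\tau\alpha_n,\qquad\text{where}\quad\alpha_n=\sum_kF(b_k)F(c_k)+\frac1n\sum_i\gamma^{(i)} .
\end{equation}
\end{lemma}

\begin{proof}
Let the Hermitian operator $\nabla_\omega(a,b)$ be the gradient of $q_\omega(a,b)$ with respect to $\omega$. By concavity and homogeneity, $q_\tau(a)\le\tr\tau\nabla_\omega(a,a)$ for all $\tau>0$, with equality at $\tau=\omega$.

Put $\Omega=\omega^{\otimes n}$. Let $a$ act on a subset $I$ of the copies, and let $\tau_I$ be the corresponding marginal of~$\tau$. The function $\tau\mapsto q_{\tau_I}(a)-q_\tau(a\otimes1)$ is non-negative by~\eqref{eq:dualmono}, and it vanishes at $\Omega$ by Lemma~\ref{lem:sums}(1). Hence, its gradient vanishes at $\Omega$; that is, $\nabla_\Omega(a\otimes1,a\otimes1)=\nabla_{\Omega_I}(a,a)\otimes1$. By polarization:
\[
\nabla_\Omega(x^{(i)},x^{(i)})=\alpha^{(i)},\qquad \nabla_\Omega(x^{(i)},x^{(j)})=\beta^{(ij)}\quad(i\ne j),
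\]
where $\alpha=\nabla_\omega(x,x)$ and $\beta=\nabla_{\omega\otimes\omega}(x\otimes1,1\otimes x)$ do not depend on~$n$.

By Lemma~\ref{lem:sums}(1), $q_{\omega_1\otimes\omega_2}(x\otimes1,1\otimes x)=0$ for all $\omega_1,\omega_2>0$. Differentiating gives $\tr(\eta\otimes\omega)\beta=\tr(\omega\otimes\eta)\beta=0$ for every Hermitian $\eta$. Therefore, $\beta=\sum_kb_k\otimes c_k$ with centered Hermitian $b_k$ and $c_k$. With $\gamma=\alpha-\sum_kb_kc_k$, we obtain $\nabla_\Omega(F(x),F(x))=\alpha_n$. Finally, $\tr\omega\alpha=q_\omega(x)$.
\end{proof}

\subsection{Fluctuation Operators}\label{app:fluct}

The estimates in this subsection are of a kind that is standard in mean-field theory; compare~\cite{GVV,RS}. We include proofs of the versions that we need.

Let $\Psi$ be a unit vector in a finite-dimensional Hilbert space, and write $\langle a\rangle=\ip{\Psi}{a\Psi}$. Let $\Vc$ be the real space of Hermitian operators with $\langle a\rangle=0$. It carries the antisymmetric form:
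\begin{equation}
\kappa(a,b)=\langle i[a,b]\rangle=-2\Imag\ip{a\Psi}{b\Psi}.
\end{equation}
On $n$ copies, we use the operators $F(a)$ defined above and the number operator $N=\sum_i(1-|\Psi\rangle\langle\Psi|)^{(i)}$.

Call a sequence of operators $S=(S_n)$ \emph{tame} if for each $k$ there is an $l$ such that $(N+1)^kS_n(N+1)^{-l}$ is bounded uniformly in~$n$. The tame sequences form an algebra. For tame sequences, write $S\approx S'$ if $\sqrt n\,(S-S')$ is tame. This relation is compatible with sums and products. It implies that the expectations of $S_n$ and $S_n'$ in $\Psi^{\otimes n}$ differ by $O(n^{-1/2})$.

\begin{lemma}\label{lem:fluct}
Let $a,b,u_k,w_k\in\Vc$.
\begin{enumerate}
\item $F(a)$ is tame, and $i[F(a),F(b)]\approx\kappa(a,b)$. If $a\Psi=0$, then $F(a)\approx0$.
\item Suppose that the finite sum $H=\sum_kF(u_k)F(w_k)$ is Hermitian for every $n$. Then, $e^{itH}$ is tame for each real $t$, and:
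\[
e^{itH}F(a)e^{-itH}\approx F(e^{tD}a),\qquad\text{where}\quad Da=\sum_k\big(\kappa(w_k,a)u_k+\kappa(u_k,a)w_k\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $a=a_++a_+^*+a_0$, where $a_+=|a\Psi\rangle\langle\Psi|$ and $a_0$ is supported on $\Psi^\perp$. The operator $\sum_ia_0^{(i)}$ commutes with $N$, and its norm on $\{N=k\}$ is at most $k\|a\|\le\sqrt{nk}\,\|a\|$. This already proves the last claim.

A vector in $\{N=k\}$ is an orthogonal sum $\sum_{|I|=k}\phi_I$, where $\phi_I$ is orthogonal to $\Psi$ in the copies in $I$ and proportional to $\Psi$ in the others. The component of its image under $\sum_ia_+^{(i)}$ at a set $I'$ of size $k+1$ is $\sum_{i\in I'}a_+^{(i)}\phi_{I'\setminus\{i\}}$. Each $I$ lies in $n-k$ such sets. By the Cauchy--Schwarz inequality, $\sum_ia_+^{(i)}$ has norm at most $\sqrt{(k+1)(n-k)}\,\|a\|$ on $\{N=k\}$.

Thus, $F(a)$ changes $N$ by at most one, and its blocks at level $k$ have norm $O(\sqrt{k+1})$, uniformly in~$n$. Hence, it is tame. The commutator relation follows from:
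\[
i[F(a),F(b)]=\kappa(a,b)+n^{-1/2}F\big(i[a,b]-\kappa(a,b)\big).
\]

(2) The operator $H$ changes $N$ by at most two, and its blocks at level $k$ have norm $O(k+1)$. Therefore, the blocks of $[H,(N+1)^{2l}]$ have norm $O((k+1)^{2l})$, and:
\[
|\ip{\phi}{[H,(N+1)^{2l}]\phi}|\le c_l\ip{\phi}{(N+1)^{2l}\phi},
\]
with $c_l$ independent of $n$. Gr\"onwall's inequality gives $\|(N+1)^le^{itH}(N+1)^{-l}\|\le e^{c_l|t|/2}$.

By (1), $i[H,F(a)]\approx F(Da)$, uniformly for $a$ in bounded sets. With $a_s=e^{(t-s)D}a$, we have:
\[
e^{itH}F(a)e^{-itH}-F(e^{tD}a)=\int_0^te^{isH}\big(i[H,F(a_s)]-F(Da_s)\big)e^{-isH}\,ds .
\]
After multiplication by $\sqrt n$, the integrand is tame, uniformly in $s$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $\Uc\subseteq\Vc$ be a subspace on which $\kappa$ is non-degenerate. Let $j\colon\Uc\to\Vc$ be a linear map that preserves $\kappa$, such that all elements of $j\Uc$ commute with all elements of~$\Uc$. Then, there are unitaries $U=(U_n)$ in the algebras generated by $F(\Uc)$ and $F(j\Uc)$, with $U$ and $U^*$ tame, such that:
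\[
U^*F(a)U\approx F(ja)\quad\text{if }a\in\Uc,\qquad U^*F(a)U\approx F(a)\quad\text{if }\kappa(a,\Uc+j\Uc)=0 .
\]
\end{lemma}

\begin{proof}
Choose a symplectic basis $(u_k,w_k)$ of $\Uc$ with $\kappa(u_k,w_k)=1$. The operator
\[
H=\sum_k\big(F(u_k)F(jw_k)-F(w_k)F(ju_k)\big)
\]
is Hermitian. The corresponding map $D$ satisfies $Da=ja$ and $Dja=-a$ for $a\in\Uc$, and it vanishes on the $\kappa$-complement of $\Uc+j\Uc$. Take $U=e^{-i\pi H/2}$ and apply Lemma~\ref{lem:fluct}(2).
\end{proof}

\subsection{Contraction Under Linear Maps}\label{app:key}

\begin{proposition}\label{prop:key}
Let $\omega$ be a faithful state on $XY$, and let $B$ be a complex linear map of $\M_{XY}^m$ that preserves~$\M_X^m$. If $B$ is a contraction for the two forms $\sum_k\ip{a_k}{L_\omega a_k}$ and $\sum_k\ip{a_k}{R_\omega a_k}$, then it is a contraction for $\sum_kQ_{\omega,\omega}(a_k)$.
\end{proposition}

\begin{proof}
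\emph{Step 1: A symplectic space.} For all but finitely many $r>0$, the Hermitian form $\ip{a}{(rR_\omega-L_\omega)b}$ is non-degenerate both on $\M_{XY}$ and on $\M_X$. Fix such an $r$, and put:
\[
\tilde X=\C^{1+m}\otimes X,\qquad \tilde\omega=\frac{r\omega\oplus\omega\oplus\dots\oplus\omega}{r+m},\qquad \Gamma(a,b)=\tr\tilde\omega ab .
\]
The centered Hermitian operators on $\tilde XY$ form the direct sum $\Oc\oplus\Dc$, where $\Oc=\{x(\mathbf a)\}$ and where $\Dc$ consists of those that commute with $e_{00}$. We have $\Gamma(\Oc,\Dc)=0$ and:
\begin{equation}\label{eq:Gamma}
\Gamma(x(\mathbf a),x(\mathbf b))=\frac1{r+m}\sum_k\big(r\ip{a_k}{R_\omega b_k}+\overline{\ip{a_k}{L_\omega b_k}}\big).
\end{equation}
By the choice of $r$, the form $\kappa=-2\Imag\Gamma$ is non-degenerate on $\Oc$ and on $\Oc_1=\Oc\cap\M_{\tilde X}$. Let $\Oc_2$ be the $\kappa$-complement of $\Oc_1$ in $\Oc$. Then, $\Oc=\Oc_1\oplus\Oc_2$, the form $\kappa$ is non-degenerate on $\Oc_2$, and $\Oc_2$ is $\kappa$-orthogonal to all of $\Hc_{\tilde X}$.

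Let $B$ act on $\Oc$ by $x(\mathbf a)\mapsto x(B\mathbf a)$. It preserves $\Oc_1$. By Equation~\eqref{eq:Gamma} and the hypothesis, $\Gamma(x,y)-\Gamma(Bx,By)$ is a positive semidefinite kernel on $\Oc$. Hence, it equals $\ip{u(x)}{u(y)}$ for a real linear map $u\colon\Oc\to\C^d$.

\medskip\noindent\emph{Step 2: A one-way map on $n$ copies.} Let $\psi\in\tilde XYC$ be a purification of $\tilde\omega$. We apply Appendix~\ref{app:fluct} to the vector:
\[
\Psi=\psi\otimes\psi\otimes|0\rangle\in(\tilde XYC)\otimes(\tilde X'Y'C')\otimes G,\qquad G=\C|0\rangle\oplus\C^d .
\]
The first factor is the input, and the second is a fresh copy that will be the output. An operator on $\tilde XY$ is written as $a$ when it acts on the first factor and as $a'$ when it acts on the second. For $x\in\Oc$, define:
\[
jx'=Bx+|u(x)\rangle\langle0|+|0\rangle\langle u(x)| .
\]
Then, $\langle jx'\,jy'\rangle=\Gamma(x,y)=\langle x'y'\rangle$. In particular, $j$ preserves $\kappa$. The operator $jx'$ acts only on $\tilde XYG$, and it acts only on $\tilde XG$ when $x\in\Oc_1$.

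For $w\in\Oc_2$, there is a Hermitian operator $\hat w$ on $Y'C'$ with $\hat w\Psi=w'\Psi$, depending linearly on~$w$. To see this, regard $\psi$ and $w\psi$ as matrices $K$ and $K_w$, with rows indexed by $\tilde X$ and columns indexed by $YC$. The matrix $K$ has a right inverse $K^+$, because $\tilde\omega$ is faithful. Since $w$ is $\kappa$-orthogonal to $\Hc_{\tilde X}$, the matrix $K_wK^*$ is Hermitian. Therefore,
\[
S=K^+K_w+(K^+K_w)^*-K^+K_wK^*(K^+)^*
\]
is Hermitian and satisfies $KS=K_w$. We take $\hat w=S^\top$. Note that $\kappa(\hat w,\cdot)=\kappa(w',\cdot)$, and that $F(\hat w)\approx F(w')$ by Lemma~\ref{lem:fluct}(1).

Let $U_1$ be the unitary from Lemma~\ref{lem:swap} for the map $j$ on $\Oc_1'$. Let $U_2$ be the one for the map $\hat w\mapsto jw'$ on $\{\hat w:w\in\Oc_2\}$. Put $U=U_2U_1$. Define a channel $\Theta_n$ on $(\tilde XY)^{\otimes n}$ as follows: append $n$ copies of $\psi\otimes|0\rangle$, apply $U$ and keep $(\tilde X'Y')^{\otimes n}$.

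This is a one-way map. The holder of $\tilde X^{\otimes n}$ prepares the appended state and applies $U_1$, which acts only on the copies of $\tilde X$, $\tilde X'$ and $G$. This party keeps the copies of $\tilde X'$ and sends everything else to the holder of $Y^{\otimes n}$. The latter applies $U_2$, which acts only on the copies of $\tilde X$, $Y$, $Y'$, $C'$ and $G$. The copies of $C$ are never touched.

We now compute $U^*F(a')U=U_1^*(U_2^*F(a')U_2)U_1$, up to $\approx$, using Lemma~\ref{lem:swap}. If $a\in\Oc_1$, then $U_2$ leaves $F(a')$ unchanged, and $U_1$ maps it to $F(ja')$. If $a\in\Oc_2$, then $U_2$ maps $F(a')$ to $F(ja')$, and $U_1$ leaves this unchanged, because $ja'$ is $\kappa$-orthogonal to $\Oc_1'+j\Oc_1'$. If $a\in\Dc$, then both unitaries leave $F(a')$ unchanged. Extending $j$ to $\Dc'$ by the identity, we get for all $a,b\in\Oc\oplus\Dc$:
\begin{equation}\label{eq:transport}
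U^*F(a')U\approx F(ja'),\qquad \langle ja'\,jb'\rangle=\Gamma(a,b).
\end{equation}

\medskip\noindent\emph{Step 3: An upper bound.} Let $x\in\Oc$ and $\Omega=\tilde\omega^{\otimes n}$, and take $\alpha_n$ from Lemma~\ref{lem:majorant} for $\tilde\omega$ and~$x$. Inequalities~\eqref{eq:dualmono} and~\eqref{eq:majorant} give:
\begin{equation}\label{eq:upper}
q_\Omega(\Theta_n^*F(x))\le\tr(\Theta_n\Omega)\,\alpha_n .
\end{equation}
If $\Theta_n\Omega$ is not faithful, we first mix $\Theta_n$ with the channel that always outputs $\Omega$, and then let the weight of that channel tend to zero at fixed~$n$.

The right-hand side of~\eqref{eq:upper} is the expectation of $U^*\alpha_n'U$ in $\Psi^{\otimes n}$. We have $\frac1n\sum_i\gamma'^{(i)}\approx\tr\tilde\omega\gamma$, and so Equation~\eqref{eq:transport} gives:
\[
\tr(\Theta_n\Omega)\,\alpha_n\;\longrightarrow\;\sum_k\Gamma(b_k,c_k)+\tr\tilde\omega\gamma=q_{\tilde\omega}(x).
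\]

\medskip\noindent\emph{Step 4: A lower bound.} Let $\delta$ be a tangent vector at $\tilde\omega$. Write $\delta=(y\tilde\omega+\tilde\omega y)/2$, where $y$ is Hermitian and centered. The operator $\delta_n=(F(y)\Omega+\Omega F(y))/2$ is $n^{-1/2}$ times the sum of the $n$ products $\tilde\omega\otimes\dots\otimes\delta\otimes\dots\otimes\tilde\omega$. By Lemma~\ref{lem:sums}(1), $g_\Omega(\delta_n)=g_{\tilde\omega}(\delta)$. By Equation~\eqref{eq:transport}:
\[
\tr\delta_n\Theta_n^*F(x)=\Real\ip{\Psi^{\otimes n}}{F(y)\,U^*F(x')U\,\Psi^{\otimes n}}\;\longrightarrow\;\Real\Gamma(y,Bx)=\tr\delta\,Bx .
\]
The left-hand side of~\eqref{eq:upper} is at least $2\tr\delta_n\Theta_n^*F(x)-g_\Omega(\delta_n)$. In the limit, we obtain $2\tr\delta\,Bx-g_{\tilde\omega}(\delta)\le q_{\tilde\omega}(x)$. Maximizing over $\delta$ gives $q_{\tilde\omega}(Bx)\le q_{\tilde\omega}(x)$.

By Lemma~\ref{lem:corner}(1), this says that $B$ is a contraction for $\sum_kQ_{r\omega,\omega}(a_k)$. Finally, let $r$ tend to one through admissible values, and use Lemma~\ref{lem:sums}(3).
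\end{proof}

\subsection{Proof of the Monotonicity Characterization}\label{app:proof}

We use Arveson's dilation theorem in the following form~\cite{Arveson}, \cite[Chapter~7]{Paulsen}. Let $\mathfrak B$ be a unital subalgebra of a unital $C^*$-algebra $\mathfrak C$, and let $\pi$ be a unital completely contractive representation of $\mathfrak B$ on a Hilbert space. Then, there are a unital $*$-representation $\varrho$ of $\mathfrak C$ and an isometry $W$ with $\pi(B)=W^*\varrho(B)W$ for all $B\in\mathfrak B$. If $\mathfrak C$ and the space of $\pi$ are finite-dimensional, then $\varrho$ can be chosen finite-dimensional. The way in which we use the invariant subspace below goes back to Sarason~\cite{Sarason}.

\begin{proof}[Proof of the second and third statements of Theorem~\ref{thm:main}]
Let $g$ be normalized and monotone.

\medskip\noindent\emph{Step 1: A single state.} Fix a faithful state $\omega$ with $\dim Y\ge2$, and abbreviate $\M=\M_{XY}$. Let $\M_L$ and $\M_R$ be the space $\M$ with the inner products $\ip{a}{L_\omega b}$ and $\ip{a}{R_\omega b}$. The algebra
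\[
\mathfrak B=\{B\in\End(\M):B\M_X\subseteq\M_X\}
\]
embeds diagonally in the $C^*$-algebra $\mathfrak C=\End(\M_L)\oplus\End(\M_R)$. It has a natural representation $\pi$ on the Hilbert space $\Qc=\M/\M_X$ with squared norm $\frac12Q_{\omega,\omega}$. Proposition~\ref{prop:key} says precisely that $\pi$ is completely contractive.

A unital $*$-representation of $\mathfrak C$ acts on a space of the form $(\K_L\otimes\M_L)\oplus(\K_R\otimes\M_R)$. Put $\K_0=\K_L\oplus\K_R$, and let $T_0$ be the projection onto $\K_L$. Then, this space is $\K_0\otimes\M$ with the squared norm:
\[
\|\xi\|_0^2=\ip{\xi}{(T_0\otimes L_\omega+(1-T_0)\otimes R_\omega)\xi},
\]
and $B\in\mathfrak B$ acts as $1\otimes B$. By Arveson's theorem, we may assume that $\pi(B)=W^*(1\otimes B)W$, where $W\colon\Qc\to\K_0\otimes\M$ is an isometry and the adjoint refers to $\|\cdot\|_0$.

Let $\Nc$ be the span of $(1\otimes\mathfrak B)W\Qc$. It is invariant under $1\otimes\mathfrak B$. Since $\pi$ is multiplicative, $W^*(1\otimes B)=\pi(B)W^*$ holds on~$\Nc$. Since $W^*$ is a contraction and $W\Qc\subseteq\Nc$, we have:
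\begin{equation}\label{eq:quotient}
\tfrac12Q_{\omega,\omega}(a)=\min\{\|\xi\|_0^2:\xi\in\Nc,\ W^*\xi=a+\M_X\}.
\end{equation}

Let $\K\subseteq\K_0$ be the span of the vectors $(1\otimes f)\xi$, where $\xi\in\Nc$ and $f$ is a linear functional on~$\M$. Let $\K_1\subseteq\K$ be the span obtained from the functionals that vanish on $\M_X$. The algebra $\mathfrak B$ is spanned by the rank-one maps that either have their range in $\M_X$ or vanish on $\M_X$. Consequently:
\[
\Nc=\K_1\otimes\M+\K\otimes\M_X .
\]
We have $E\in\mathfrak B$ and $\pi(E)=0$, and so $W^*$ vanishes on $\K\otimes\M_X$. For $e\in\K_1$, the map $a+\M_X\mapsto W^*(e\otimes a)$ commutes with $\pi(\mathfrak B)=\End(\Qc)$. Hence, it is a scalar, which we can write as $\ip ve$ for a fixed $v\in\K_1$. Thus:
\[
W^*\xi=(\langle v|\otimes1)\xi+\M_X\qquad\text{for all }\xi\in\Nc .
\]

Let $T$ be the compression of $T_0$ to $\K$, and let $P$ be the projection of $\K$ onto $\K_1$. Then, $\Nc=\ran\Pi$, and $\|\xi\|_0^2=\ip{\xi}{\MM_\omega\xi}$ on $\Nc$. For a tangent vector $\delta$, Lemma~\ref{lem:corner}(2) and Equation~\eqref{eq:quotient} give:
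\[
g_\omega(\delta)=\max_{a\in\M}\big\{2\Real\ip\delta a-\tfrac12Q_{\omega,\omega}(a)\big\}=\max_{\xi\in\ran\Pi}\big\{2\Real\ip{v\otimes\delta}{\xi}-\ip{\xi}{\MM_\omega\xi}\big\}.
\]
In particular, $v\neq0$. We conclude that $g_\omega=\|v\|^2g^\varphi_\omega$ for some distribution $\varphi$, which may depend on~$\omega$.

\medskip\noindent\emph{Step 2: All states.} Take finitely many faithful states, on arbitrary systems $X_iY_i$, and include the fair coin of Section~\ref{sec:prelim} among them. Apply Step~1 to their tensor product. Both $g$ and $g^\varphi$ are monotone, and so Lemma~\ref{lem:sums}(1) shows that $g=\|v\|^2g^\varphi$ holds at each factor. The fair coin gives $\|v\|=1$. Hence, the weak-$*$ closed sets $\{\varphi:g^\varphi_\omega=g_\omega\}$ have the finite intersection property. By compactness, there is one $\varphi$ with $g=g^\varphi$.

The antiunitary map $e\otimes a\mapsto\overline e\otimes a^*$ exchanges $L_\omega$ and $R_\omega$. It carries the operators $\MM_\omega$ and $\Pi$ of a model to those of the conjugate model. Therefore:
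\begin{equation}\label{eq:conj}
g^{\overline\varphi}_\omega(b^*)=g^\varphi_\omega(b)\qquad\text{for all }b\in\ker E .
\end{equation}
For Hermitian $b$, the two values are those of the metrics $g^{\overline\varphi}$ and $g^\varphi$ at the same vector. Hence, we may replace $\varphi$ by the symmetric distribution $(\varphi+\overline\varphi)/2$.

\medskip\noindent\emph{Step 3: Uniqueness.} Let $\varphi$ be symmetric. Since $Pv=v$ and $P^2=P$, the distribution is determined by the numbers:
\begin{equation}\label{eq:moments}
\ip{v}{TP_{k-1}T\cdots TP_1Tv},\qquad k\ge1,\quad P_1,\dots,P_{k-1}\in\{1,P\}.
\end{equation}
We recover each of them from a measurement with two outcomes.

Let $H$ be the adjacency matrix of the path on $\{0,\dots,k\}$, acting on $\C^{k+1}$. Let $E_0$ be the projection onto the span of the basis vectors $|i\rangle$ with $0<i<k$ and $P_i=1$, and put $S=2E_0-1$. Take $X=\C|{*}\rangle\oplus\C^{k+1}$ and $Y=\C^2$. For small real $t$, let:
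\begin{align*}
\omega&=\big(1\oplus(1+tH)\big)\otimes e_{00}+\big(1\oplus S(1+tH)S\big)\otimes e_{11},\\
\iota(a)&=2^{-1/2}\big(|a\rangle\langle{*}|\otimes e_{00}+|Sa\rangle\langle{*}|\otimes e_{11}\big),\qquad a\in\C^{k+1}.
\end{align*}
The map $\iota$ is an isometry into $\M_{XY}$, and direct substitution gives:
\[
L_\omega\iota=\iota(1+tH),\qquad R_\omega\iota=\iota,\qquad E\iota=\iota E_0 .
\]
For $a\in\ker E_0$, the operator $\delta=\iota(a)+\iota(a)^*$ is a tangent vector. Both $\omega$ and $\delta$ are diagonal in~$Y$, so after normalization they describe a measurement with two outcomes and a variation of it.

The range of $\iota$ reduces Equation~\eqref{eq:main}, and $\iota(a)^*$ is orthogonal to it. By Equation~\eqref{eq:conj} and the symmetry of $\varphi$:
\[
\tfrac12g^\varphi_\omega(\delta)=g^\varphi_\omega(\iota(a))=\ip{v\otimes a}{\big(\Pi_0(1+t\,T\otimes H)\Pi_0\big)^{-1}v\otimes a},
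\]
where $\Pi_0=P\otimes(1-E_0)+1\otimes E_0$. By polarization, the metric determines the matrix element of this inverse between $v\otimes|k\rangle$ and $v\otimes|0\rangle$. Expand this element in powers of $t$. There is exactly one walk of length $k$ from $0$ to $k$, and at the vertex $i$ the projection $\Pi_0$ acts as $P_i$. Hence, the coefficient of $t^k$ is $(-1)^k$ times the number~\eqref{eq:moments}.

This proves that $\varphi$ is unique and that measurements with two outcomes suffice to determine it. These measurements include the fair coin, so they also determine the scale of a monotone metric that is not normalized.
\end{proof}

\end{document}
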